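# Every monotone function with a shallow linear decision tree has a shallow monotone formula

Claude

*Autonomous unpublished manuscript*

## Abstract

*Let $f$ be a monotone Boolean function of $n$ variables, computed by a depth-$k$ decision tree whose nodes query linear threshold functions. The weights may have any signs and any magnitudes. We show that $f$ has a monotone AND/OR formula of depth $(k\log n)^{O(1)}$. If $f$ is an arbitrary function of $k$ linear threshold functions, we improve the depth to $O(k^5\log n)$, so the formula has polynomial size for constant $k$.*

*We give two applications. The first is a monotone depth bound for functions of many halfspaces of low total rank. The second is perfect secret sharing with quasipolynomial share size for every access structure that can be decided with polylogarithmically many adaptive weighted comparisons.*

## 1. Introduction

A *linear threshold function* (LTF) on $\{0,1\}^n$ reports whether $w\cdot z\ge\theta$, for some $w\in\mathbf R^n$ and $\theta\in\mathbf R$. A *linear decision tree* is a binary decision tree that evaluates an LTF at each internal node. A *monotone formula* uses variables, constants, and AND and OR gates of fan-in two. A formula of depth $t$ has size at most $2^t$.

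Monotone formulas are difficult to construct even for one LTF with nonnegative weights. Majority has monotone depth $O(\log n)$ [2, 22], which handles polynomially bounded integer weights. Servedio [18, 19] reduced arbitrary weights to small ones by allowing error on an $\epsilon$ fraction of inputs. This gave approximating monotone formulas of size $n^{5.3}\cdot 2^{\tilde O(1/\epsilon^2)}$; the underlying weight bound was later improved in [9]. For exact computation, Beimel and Weinreb [3] obtained depth $O(\log^2n)$ and size $n^{O(\log n)}$, the best published bound we know of (see [12]). Chen, Oliveira and Servedio [7] showed that constant-depth monotone majority circuits can require exponential size for this task.

In all of these results the given description of the function is already free of negations. We ask what happens when only the function is monotone.

**Question:** Suppose a monotone function can be evaluated with a few arbitrary linear comparisons. Must it have a small monotone formula?

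For many models, monotonicity of a function does not yield an efficient monotone computation [1, 6, 21]. In our setting one cannot simply discard the negative weights. For example, let $f$ be $1$ above the middle layer of the cube, $0$ below it, and the parity of $k$ arbitrary LTFs on it. This function is monotone whatever the weights are. Berkowitz's theorem on slice functions [5] handles this example, but a general tree may use different non-monotone tests on every layer.

### 1.1. Our results: removing negations from linear decision trees.

The answer to the question is yes. Our main result is proved in Sections 3–5.

**Theorem 1** *Let $f\colon\{0,1\}^n\to\{0,1\}$ be a monotone function computed by a linear decision tree of depth $k$. Then $f$ has a monotone formula of depth $O(k^{23}\log^{14}n)$.*

Thus polylogarithmic linear decision tree depth implies polylogarithmic monotone depth. We have not optimized the exponents. For nonadaptive queries we obtain the optimal dependence on $n$, in Appendix A.

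**Theorem 2** *Let $f=F(h_1,\dots,h_k)$, where $h_1,\dots,h_k$ are arbitrary LTFs on $\{0,1\}^n$ and $F$ is an arbitrary Boolean function. If $f$ is monotone, then it has a monotone formula of depth $O(k^5\log n)$, and hence of size $n^{O(k^5)}$.*

The special case $k=1$ improves the bound of [3] to a polynomial. Both depth bounds are optimal up to a polynomial: for $k\le n$, counting gives monotone functions of $k$ variables that need depth $k-O(\log k)$, and the OR function needs depth $\log n$. The theorems assert that the formulas exist, and we make no claim about the time needed to find them.

### 1.2. Applications.

Section 6 gives two consequences. A monotone function of $m$ LTFs whose weight vectors span a space of dimension $r$ has monotone depth $(r\log m\log n)^{O(1)}$. Also, an access structure with a linear decision tree of depth $k$ has a perfect linear secret sharing scheme with share size $2^{(k\log n)^{O(1)}}$.

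## 2. Preliminaries

We assume $n\ge2$ and that $f$ is not constant. Every monotone function has monotone depth $O(n)$, so we also assume $1\le k\le n$. We describe an LTF by an affine form $\ell(z)=w\cdot z-\theta$. After lowering $\theta$ slightly, $\ell$ has no zero on the cube. We write $1_S$ for the indicator vector of $S\subseteq[n]$, and $z_Q$ for the restriction of $z$ to $Q$.

We use the following standard results.

**Theorem 3 (Karchmer and Wigderson [16])** *The monotone depth of $f$ equals the deterministic communication complexity of this game: Alice holds $x\in f^{-1}(1)$, Bob holds $y\in f^{-1}(0)$, and they must find $i$ with $x_i=1$ and $y_i=0$. Moreover, if $h$ has an AND/OR/NOT formula of depth $t$, then players holding inputs on which $h$ differs can find a coordinate where their inputs differ using $t+O(1)$ bits.*

**Theorem 4 ([2, 22]; [13])** *Every unweighted threshold function on $m$ bits has monotone depth $O(\log m)$. Every LTF on $n$ bits has an AND/OR/NOT formula of depth $O(\log n)$.*

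**Theorem 5** *Let $\xi_1,\dots,\xi_m$ be independent uniform bits.*

*(a) (Hoeffding) If $\sum a_i^2=1$, then $\Pr[|\sum(2\xi_i-1)a_i|\ge\gamma]\le2e^{-\gamma^2/2}$ for all $\gamma>0$.*

*(b) (Erdős [11]) If every $|a_i|\ge\rho>0$, then $\sum\xi_ia_i$ lies in any given half-open interval of length $\rho$ with probability at most $1/\sqrt m$.*

From now on $x$ and $y$ are the inputs to the game, and $d=y-x$. The players *win* when they find $i$ with $d_i=-1$. An object is *public* if it is determined by the description of $f$ and the messages sent so far. Arbitrary choices of public objects follow a fixed rule.

**Lemma 1** *Suppose Alice holds integers $a_1,\dots,a_m$ and Bob holds integers $b_1,\dots,b_m$, all of magnitude at most $R\ge2$. Let $c_i\in\{0,\dots,R\}$ be public, with $\sum c_ia_i>\sum c_ib_i$. Then $O(\log(mR))$ bits suffice to find $i$ with $c_i>0$ and $a_i>b_i$.*

**Proof:** Alice writes each $c_i(a_i+R)$ in unary in a block of length $2R^2$, and Bob does the same with $c_i(b_i+R)$. Alice announces her total number $s$ of ones. Bob has fewer, so they can play the game for the unweighted threshold $s$. It returns a position where Alice has a one and Bob has a zero. The block containing this position is the required $i$. ■

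In particular, the players win with $O(\log n)$ further bits once $c\cdot d<0$ for a public nonnegative integer vector $c$ with polynomially bounded entries.

Call a coordinate *frozen* if it belongs to a set $Q'$ for which it is public that $\sum_{i\in Q'}d_i=0$. The next lemma is a form of Berkowitz's slice argument [5].

**Lemma 2** *Let $Q$ be a public set of frozen coordinates, and let $h$ be a public LTF with $h(x_Q)\ne h(y_Q)$. Then the players can win with $O(\log n)$ further bits.*

**Proof:** By Theorems 3 and 4 they can find $i\in Q$ with $d_i\neq0$. If $d_i=-1$ they have won. Otherwise, take a set $Q'\ni i$ on which $d$ sums to zero. Then $d$ sums to $-1$ on $Q'\setminus\{i\}$, and Lemma 1 applies. ■

## 3. Measurements and low-weight approximation

The players will behave as though $y$ were obtained from $x$ by switching on an unknown set $D$ of coordinates. This is impossible, since $f$ is monotone. They collect information about $D$ until the impossibility exposes a winning coordinate.

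To *measure* a public vector $c\in\mathbf Z^n$ with $\|c\|_\infty\le8n$, the players exchange $c\cdot x$ and $c\cdot y$. This costs $O(\log n)$ bits. We use the following terms.

- A set $D\subseteq[n]$ *fits* if $c\cdot1_D=c\cdot d$ for every $c$ measured so far.
- A coordinate is *live* if it belongs to some fitting set.
- A *model for Alice* is a fitting set on which $x$ is identically $0$.
- A *model for Bob* is a fitting set on which $y$ is identically $1$.

The family of fitting sets is public, and it only shrinks over time.

**Lemma 3** *If some player has no model after $p$ measurements, then the players can win with $O(p\log^2n)$ further bits.*

**Proof:** Suppose Alice has no model. Call $t$ *good* if some $D\subseteq\{i\le t:x_i=0\}$ satisfies $c\cdot1_D=\sum_{i\le t}c_id_i$ for every measured $c$. Then $0$ is good and $n$ is not. Alice can decide whether $t$ is good once Bob sends his $p$ prefix sums. Binary search therefore finds $t$ such that $t-1$ is good and $t$ is not.

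Let $D$ be a witness for $t-1$. If $d_t=0$, then $D$ is a witness for $t$. If $d_t=1$, then $D\cup\{t\}$ is one. Hence $d_t=-1$. The argument for Bob is the same, with $y_i=1$ in place of $x_i=0$. ■

After every measurement each player announces whether he or she has a model. If not, they finish by Lemma 3. **So in Sections 3–5 we may assume that both players always have models.**

To *search* a public ordered list of coordinates, the players first measure its indicator vector. Such counts $c\cdot d$ are nonnegative, because a fitting set exists. If the count is zero, nothing in the list is live. Otherwise they use binary search to find two consecutive prefixes, the first with count zero and the second with positive count. This identifies an element that belongs to every fitting set, while no earlier element of the list is live. A search takes $O(\log n)$ measurements.

The next lemma replaces arbitrary real weights by short vectors of small integers. As in [19], the rounding error is kept below a scale at which the linear form is anticoncentrated. The greedy selection is in the style of inverse Littlewood–Offord theory [20]. Below, $S\sim D$ denotes a uniformly random subset of $D$.

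**Lemma 4** *Let $w\in\mathbf R^n$ and an integer $r\ge1$ be public. With $O(r\log n)$ measurements the players obtain a number $\rho\ge0$, vectors $u_1,\dots,u_n\in\mathbf Z^{r+1}$ with $\|u_i\|_\infty\le8n$, and a linear map $\varphi\colon\mathbf R^{r+1}\to\mathbf R$, all public, such that:*

*(a) $|w_i-\varphi(u_i)|\le\rho/(8n)$ for every live $i$;*

*(b) $\Pr_{S\sim D}[|w\cdot1_S-\tau|<\rho/2]\le2^{-r}$ for every fitting $D$ and every $\tau\in\mathbf R$.*

**Proof:** Suppose $i_1,\dots,i_{t-1}$ have been chosen. Let $W_{t-1}$ be the set of combinations of their weights with coefficients in $\{-1,0,1\}$, so that $W_0=\{0\}$. List the coordinates $i$ with $w_i\notin W_{t-1}$ in decreasing order of $\operatorname{dist}(w_i,W_{t-1})$, and search this list.

If nothing is found, then every live weight lies in $W_{t-1}$. Take $\rho=0$, let $u_i$ list the coefficients of $w_i$ padded with zeros, and let $\varphi$ evaluate the combination. Both conclusions hold.

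Otherwise let $i_t$ be the coordinate found, and let $\rho_t$ be its distance. Every live weight is now within $\rho_t$ of $W_{t-1}$, so $\rho_1\ge\rho_2\ge\cdots$. After $r$ successful searches put $\rho=\rho_r$. Write each live weight as an element of $W_r$ plus a remainder of magnitude at most $\rho$, and round the remainder to a multiple of $\rho/(8n)$. The $r$ coefficients and this multiple form $u_i$, which gives (a). In both cases we put $u_i=0$ when $i$ is not live.

Any two subset sums of $w_{i_1},\dots,w_{i_r}$ differ by at least $\rho$. Indeed, if $t$ is the last position where the subsets differ, then the difference has magnitude at least $\operatorname{dist}(w_{i_t},W_{t-1})=\rho_t$. Every fitting set contains $i_1,\dots,i_r$, so conditioning on the rest of $S$ proves (b). ■

## 4. Proof of Theorem 1

Alice will follow a path of the tree that is taken with noticeable probability by $x+1_S$, where $S$ is a random subset of her model. The difficulty is that each new node calls for new measurements, and these may rule out her model. The next lemma ensures that the path remains likely under every model that survives. We defer its proof to Section 5.

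**Lemma 5** *Let $u_1,\dots,u_n\in\mathbf Z^q$ be public, with $\|u_i\|_\infty\le8n$, and write $u(S)=\sum_{i\in S}u_i$. With $O(q^{11}\log^{12}n)$ measurements the players obtain a public nonnegative measure $\mu$ on $\mathbf Z^q$ such that, for every fitting $D$ and every $E\subseteq\mathbf Z^q$,*

$$\mu(E)\ \le\ \Pr_{S\sim D}[u(S)\in E]\ \le\ 2\mu(E)+2^{-q}.\qquad(1)$$

It is important that the factor $2$ does not grow with $q$.

Set $r=5k$, so that

$$(k+1)2^{-r}\le 8^{-k}/2.\qquad(2)$$

**Stage I: descending the tree.** For a node $v$ and a model $D$ for Alice, let $P_v(D)$ be the probability, over $S\sim D$, that $x+1_S$ reaches $v$. The players maintain a public node $v$, of depth $t$, such that

$$P_v(D)\ge8^{-t}\quad\text{for every model $D$ for Alice.}\qquad(3)$$

This holds at the root, and further measurements preserve it.

Suppose $v$ is an internal node. The players apply Lemma 4 to the weights of its form. Each form $\ell$ on the path from the root to $v$, inclusive, now has data $\rho_\ell,\varphi_\ell,u_i^\ell$. Concatenate the $u_i^\ell$ into one vector $u_i\in\mathbf Z^q$, where $r<q\le6k^2$. The players apply Lemma 5 to these vectors. Alice then picks one of her current models $D$ and announces a child $v'$ with $P_{v'}(D)\ge8^{-t}/2$.

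We check (3) for $v'$. Call $S\subseteq D$ *safe* if $|\ell(x+1_S)|\ge\rho_\ell/2$ for every form $\ell$ on the path. By Lemma 4(b), a random $S$ is unsafe with probability at most $k2^{-r}$. Let

$$E=\{u(S): S\subseteq D\text{ is safe and }x+1_S\text{ reaches }v'\}.$$

Let $D'$ be any current model for Alice. Suppose $S'\subseteq D'$ has $u(S')=u(S)$ for some $S$ as in the definition of $E$. By Lemma 4(a), every form on the path satisfies

$$|\ell(x+1_{S'})-\ell(x+1_S)|\le\rho_\ell/4 .$$

So $x+1_{S'}$ also reaches $v'$. (When $\rho_\ell=0$ the two values are equal.) Using (1), (2) and $t\le k-1$, we get

$$P_{v'}(D')\ \ge\ \mu(E)\ \ge\ \frac12\left(\frac{8^{-t}}2-(k+1)2^{-r}\right)\ \ge\ 8^{-(t+1)}.$$

This proves (3) for $v'$.

**Stage II: winning at the leaf.** Now $v$ is a leaf. Keep the vectors $u_i$ and the measure $\mu$ from the last step. Negating forms where necessary, assume that a point reaches $v$ exactly when all forms on the path are positive.

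Let $J$ be the current set of live coordinates, and let $Q=[n]\setminus J$. The players measure $1_Q$ and the $q$ coordinates of $\sum_{i\in J}d_iu_i$. Let $D_A$ and $D_B$ be models for Alice and Bob after these measurements. Both are subsets of $J$, so

$$\sum_{i\in Q}d_i=0\qquad\text{and}\qquad u(D_B)=\sum_{i\in J}d_iu_i.\qquad(4)$$

In particular, every coordinate in $Q$ is frozen.

By (1), a random $S\sim D_A$ has $\mu(\{u(S)\})=0$ with probability at most $2^{-r}$. So by (2) and (3), Alice can choose a safe $S\subseteq D_A$ such that $z=x+1_S$ reaches $v$ and $\mu(\{u(S)\})>0$. She sends $\zeta=\sum_{i\in J}z_iu_i$, using $O(q\log n)$ bits.

The first inequality in (1) gives a set $S'\subseteq D_B$ with $u(S')=u(S)$. Put $z'=y-1_{D_B\setminus S'}$. By (4),

$$\sum_{i\in J}z'_iu_i=\sum_{i\in J}x_iu_i+u(S')=\zeta .$$

Also $z_Q=x_Q$ and $z'_Q=y_Q$.

Since $z\ge x$ and $z'\le y$, monotonicity gives $f(z)=1$ and $f(z')=0$. Therefore $z'$ does not reach $v$, and some form on the path is negative at $z'$.

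For each form $\ell$ on the path, with weights $w$ and threshold $\theta$, define a public affine function on $\{0,1\}^Q$ by

$$L_\ell(a)=w_Q\cdot a+\varphi_\ell(\zeta^\ell)-\theta,$$

where $\zeta^\ell$ is the block of $\zeta$ belonging to $\ell$. By Lemma 4(a), $L_\ell(x_Q)$ is within $\rho_\ell/8$ of $\ell(z)$, and $L_\ell(y_Q)$ is within $\rho_\ell/8$ of $\ell(z')$. Hence $L_\ell(x_Q)\ge\rho_\ell/4$ for every $\ell$, while $L_\ell(y_Q)<\rho_\ell/4$ for some $\ell$. Bob names such an $\ell$, and the players win by Lemma 2.

**The cost.** There are at most $k$ steps, each with $q\le6k^2$. So the total number of measurements is $p=O(k^{23}\log^{12}n)$. Including a possible final use of Lemma 3, the protocol sends $O(p\log^2n)$ bits. It is deterministic, since the probabilities above are only quantities that the players compute. Theorem 3 now gives Theorem 1. ■

### 4.1. Discussion.

Monotonicity was used only to separate points above $x$ from points below $y$. The proof therefore applies to promise problems as well. If a linear decision tree of depth $k$ separates an upward-closed set from a downward-closed set, then so does a monotone formula of depth $O(k^{23}\log^{14}n)$. The tree itself need not compute a monotone function.

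## 5. Proof of Lemma 5

We first find a small part of the unknown set that generates the rest in many disjoint ways. We then measure first and second moments and prove a local limit theorem. Fourier analysis has been combined with moment matching for such sums before, for example in [10]. We need a multiplicative estimate, which we obtain by classical exponential tilting in a suitable group.

Let $b=\lceil C_0q\log_2 n\rceil$, where $C_0$ is a sufficiently large absolute constant. A set $B\subseteq[n]$ is *dissociated* if the sums $u(S)$, for $S\subseteq B$, are distinct. There are at most $(16n^2+1)^q$ possible sums, so a dissociated set has at most $b$ elements.

A *representation of $i$ in $C$* is an identity $u_i=\sum_{j\in T}\pm u_j$ with $T\subseteq C$ and $|T|\le b$. Its support $T$ may be empty. If $B$ is dissociated and $i$ has no representation in $B$, then $B\cup\{i\}$ is dissociated.

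**Step 1: many disjoint representations.** The players build $2b^{10}$ disjoint dissociated sets, called *pools*, one after another. A pool starts empty. They repeatedly search the coordinates that lie outside the earlier pools and have no representation in the current pool, and add the coordinate found. The pool is complete when a search finds nothing. Altogether this takes $O(b^{11}\log n)$ measurements.

Let $K$ be the union of the pools. Every fitting set contains $K$, and every live coordinate outside $K$ has a representation in every pool.

Next, without communication, start with $C=K$ and repeat the following for as long as possible. Choose $F\subseteq C$ with $|F|\le b^9$ such that some $i\in F$ has no representation in $C\setminus F$, and delete $F$ from $C$.

There are at most $b$ deletions. Otherwise the first $b+1$ witnesses $i$ would be dissociated, because a nontrivial signed relation among them would represent its earliest member by later ones. Consequently at least $b^{10}$ pools remain entirely inside $C$.

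Let $H=K\setminus C$, and let $A$ be the set of currently live coordinates outside $H$. We claim:

$$\text{every $i\in A$ has $b^8$ representations in $C$ with pairwise disjoint supports.}\qquad(5)$$

For $i\notin K$, use the intact pools. For $i\in C$, choose the representations one at a time, applying the stopping condition to the set $F$ consisting of $i$ and all supports used so far.

Every fitting set is now a disjoint union $H\cup R$ with $C\subseteq R\subseteq A$.

**Step 2: the group and the moments.** Call $c\in\mathbf Z^A$ a *short relation* if $\|c\|_1\le b+1$ and $\sum c_iu_i=0$. Let $G$ be the quotient of $\mathbf Z^A$ by the subgroup generated by the short relations. Let $g_i\in G$ be the image of the $i$-th unit vector. The map $g_i\mapsto u_i$ defines a homomorphism $G\to\mathbf Z^q$, and every representation within $A$ also holds for the $g_i$.

Fix a maximal dissociated set $B\subseteq A$. For $i\in A$ write $g_i=\sum_{t\in B}\varepsilon_{it}g_t$ with $\varepsilon_{it}\in\{-1,0,1\}$. The players make their last $O(b^2)$ measurements:

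$$\sum_{i\in A}d_i\varepsilon_{it}\qquad\text{and}\qquad\sum_{i\in A}d_i\varepsilon_{is}\varepsilon_{it}\qquad(s,t\in B).$$

Let $V=\operatorname{Hom}(G,\mathbf R)$, a real vector space of dimension at most $b$. The element and the bilinear form

$$\sigma=\sum_{j\in R}g_j,\qquad \Gamma(\lambda,\omega)=\sum_{j\in R}\lambda(g_j)\omega(g_j)\quad(\lambda,\omega\in V)$$

are now the same for all fitting sets $H\cup R$. Write $\Gamma(\lambda)=\Gamma(\lambda,\lambda)$.

Let $\widehat G=\operatorname{Hom}(G,\mathbf R/2\pi\mathbf Z)$, with its Haar probability measure. For $\psi\in\widehat G$, let $|\psi(g)|\in[0,\pi]$ be the distance of $\psi(g)$ from zero. Apply Cauchy–Schwarz to each representation in (5) and average. This gives, for every $i\in A$,

$$\lambda(g_i)^2\le b^{-7}\,\Gamma(\lambda),\qquad |\psi(g_i)|^2\le b^{-7}\sum_{j\in R}|\psi(g_j)|^2.\qquad(6)$$

In particular, $\Gamma$ is positive definite.

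**Step 3: a local limit theorem.** Fix a fitting set $H\cup R$. Let $Y=\sum_{j\in R}\xi_jg_j$, where the $\xi_j$ are independent uniform bits. For $g\in G$ define $\lambda_g\in V$ by

$$\Gamma(\lambda_g,\omega)=4\omega(g)-2\omega(\sigma)\quad\text{for all }\omega\in V.\qquad(7)$$

Call $g$ *typical* if $\Gamma(\lambda_g)\le16b^2$. This notion does not depend on $R$.

If $\Gamma(\omega)=1$, then $\Gamma(\lambda_Y,\omega)=2\sum_j(2\xi_j-1)\omega(g_j)$. By Theorem 5(a), this exceeds $4\sqrt b$ in magnitude with probability at most $2e^{-2b}$. A union bound over a $\Gamma$-orthonormal basis gives

$$\Pr[Y\text{ is not typical}]\le2be^{-2b}\le2^{-q}.\qquad(8)$$

**Claim 6** *There is a number $Z>0$, independent of $R$, such that every typical $g$ satisfies*

$$\Pr[Y=g]=(1+O(1/b))\,Z\,e^{-\Gamma(\lambda_g)/8},$$

*with an absolute implied constant.*

**Proof:** Write $\lambda=\lambda_g$ and $\mathrm i=\sqrt{-1}$. Orthogonality of characters gives $\Pr[Y=g]=\int_{\widehat G}I(\psi)\,d\psi$, where

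$$I(\psi)=\mathbf E\big[e^{(\lambda+\mathrm i\psi)(Y-g)}\big]=e^{-(\lambda+\mathrm i\psi)(g)}\prod_{j\in R}\frac{1+e^{(\lambda+\mathrm i\psi)(g_j)}}2 .$$

Let $\mathcal M\subseteq\widehat G$ consist of the reductions modulo $2\pi$ of all $\omega\in V$ with $\Gamma(\omega)\le b^3$. By (6), such an $\omega$ has $|\omega(g_i)|\le b^{-2}$ for all $i\in A$, so it is determined by its reduction $\psi$. Define

$$Z=\int_{\mathcal M}e^{-\Gamma(\omega)/8}\,d\psi .$$

Neither $\mathcal M$ nor $Z$ depends on $R$.

We first show that

$$\sum_{j\in R}|\psi(g_j)|^2\le b^3\quad\Longrightarrow\quad\psi\in\mathcal M\ \text{ and }\ \Gamma(\omega)=\sum_{j\in R}|\psi(g_j)|^2.\qquad(9)$$

Under the hypothesis, (6) shows that each $\psi(g_i)$ has a real representative $\omega_i$ of magnitude at most $b^{-2}$. For a short relation $c$, the sum $\sum c_i\omega_i$ is a multiple of $2\pi$ of magnitude at most $(b+1)b^{-2}$, so it is zero. Hence $g_i\mapsto\omega_i$ defines an element $\omega\in V$, which proves (9).

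*The integrand on $\mathcal M$.* Put $s=\lambda+\mathrm i\omega$, and extend $\Gamma$ complex-bilinearly. We have $\sum_{j\in R}|s(g_j)|^2\le16b^2+b^3\le2b^3$. By (6) it follows that $\sum_{j\in R}|s(g_j)|^4\le4/b$. Near zero,

$$\log\frac{1+e^a}2=\frac a2+\frac{a^2}8+O(|a|^4).$$

Together with (7), this gives

$$I(\psi)=\exp\left(-\frac{\Gamma(\lambda,s)}4+\frac{\Gamma(s,s)}8+O(1/b)\right)=(1+O(1/b))\,e^{-\Gamma(\lambda)/8}e^{-\Gamma(\omega)/8}.\qquad(10)$$

The main term is positive, so the integral over $\mathcal M$ is $(1+O(1/b))Ze^{-\Gamma(\lambda)/8}$.

*The integrand off $\mathcal M$.* For real $|a|\le1$ and $|t|\le\pi$,

$$\frac{|1+e^{a+\mathrm it}|}{1+e^a}=\left(1-\frac{\sin^2(t/2)}{\cosh^2(a/2)}\right)^{1/2}\le e^{-t^2/26}.$$

By (6), each $|\lambda(g_j)|\le1$. So for $\psi\notin\mathcal M$, (9) and (10) give

$$|I(\psi)|\le I(0)\,e^{-b^3/26}\le2e^{-\Gamma(\lambda)/8}e^{-b^3/26}.\qquad(11)$$

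*A lower bound on $Z$.* Divide the circle into $7bn$ equal arcs, and classify each $\psi$ by the arcs containing $\psi(g_t)$ for $t\in B$. Some class has measure at least $(7bn)^{-b}$. Translate this class by the negative of one of its members. The resulting characters satisfy $|\psi(g_t)|\le1/(bn)$ for $t\in B$, and hence $\sum_{j\in R}|\psi(g_j)|^2\le1$. By (9) and $n\le2^b$,

$$Z\ge e^{-1/8}(7bn)^{-b}\ge e^{-2b^2}.$$

The contribution of (11) is therefore absorbed by the $O(1/b)$ term. ■

Define $\nu(g)=\frac34Ze^{-\Gamma(\lambda_g)/8}$ for typical $g$, and $\nu(g)=0$ otherwise. This measure is public. Since $C_0$ is large, Claim 6 and (8) give

$$\nu(E')\le\Pr[Y\in E']\le2\nu(E')+2^{-q}\qquad\text{for all }E'\subseteq G.$$

For $S\sim H\cup R$, the vector $u(S)$ is distributed as the image of $Y$ in $\mathbf Z^q$ plus an independent vector $u(S_0)$ with $S_0\sim H$. Let $\mu$ be the image of $\nu$ convolved with the law of $u(S_0)$. Averaging the last display over $S_0$ gives (1), and Lemma 5 is proved. ■

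## 6. Applications to low-rank functions and secret sharing

Adaptivity lets a shallow tree evaluate a very large number of related LTFs. The signs of any $m\ge2$ affine forms on $\mathbf R^r$ can be determined by a linear decision tree of depth $r^{O(1)}\log m$ [15, 17]. Composing this tree with a linear map $\mathbf R^n\to\mathbf R^r$ and applying Theorem 1 gives the following.

**Corollary 7** *Let $f=F(h_1,\dots,h_m)$ be monotone, where $F$ is arbitrary and the weight vectors of the LTFs $h_j$ span a space of dimension $r$. Then $f$ has monotone depth $(r\log m\log n)^{O(1)}$.*

A *perfect secret sharing scheme* for a monotone $f$ distributes shares of a secret to $n$ parties. A set $S$ can recover the secret if $f(1_S)=1$, and learns nothing about it otherwise. Benaloh and Leichter [4] turn a monotone formula with $s$ leaves into a linear scheme, over any finite field, with at most $s$ field elements of shares in total.

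**Corollary 8** *If a monotone $f$ has a linear decision tree of depth $k$, then over every finite field it has a perfect linear secret sharing scheme with $2^{O(k^{23}\log^{14}n)}$ field elements of shares. If $f$ is a function of $k$ LTFs, then $n^{O(k^5)}$ field elements suffice.*

## 7. Conclusion

The main quantitative question is whether the bound of Theorem 1 can be reduced to $O(k\log n)$, or even to $O(k+\log n)$. We also do not know whether a monotone function with a linear decision tree of polynomial *size*, but unrestricted depth, must have a monotone circuit of quasipolynomial size. Our protocol tracks all the forms on a path at once, so it does not address that case.

## A. Proof of Theorem 2

Lemma 3 and the binary search of Section 3 each cost order $\log^2n$ bits or more, so we use neither here. Linear programming duality takes the place of the first. The following lemma, proved in Section A.1, takes the place of the second.

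**Lemma 9** *Given a public list $i_1,\dots,i_m$ of distinct coordinates, $O(\log n)$ bits suffice to do one of the following: win; establish that $d$ sums to zero on the list; or find $j$ with $\sum_{s<j}d_{i_s}=0$ and $d_{i_j}=1$.*

Let $\ell_j(z)=w^j\cdot z-\theta_j$ define $h_j$, and put $R=49k^4$. As in [19], we treat the large and small weights separately.

**The large weights.** For each $j$, list the coordinates by decreasing $|w^j_i|$. Apply Lemma 9 up to $R$ times, each time to the part of the list after the last coordinate found. Assume the players do not win. Every skipped coordinate is frozen. If $R$ coordinates are found, let $\rho_j$ be the magnitude of the last one's weight. Otherwise the rest of the list is frozen too, and we put $\rho_j=0$.

Let $K$ be the set of all coordinates found, over all $j$. Let $Q$ be the set of coordinates outside $K$ frozen in this way, and let $J=[n]\setminus(K\cup Q)$. Then:

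- $x_i=0$ and $y_i=1$ for $i\in K$;
- $|w_i^j|\le\rho_j$ for all $i\in J$ and all $j$;
- if $\rho_j>0$, then $K$ contains $R$ coordinates with $|w_i^j|\ge\rho_j$.

Let $y'$ be $y$ with its bits on $K$ replaced by a uniformly random string $\alpha$. By Theorem 5(b), the probability that $|\ell_j(y')|<(k+2)\rho_j$ for some $j$ is at most $2k(k+2)/\sqrt R<1$. Bob sends an $\alpha$ for which this does not happen, along with the signs of the $\ell_j(y')$. After negating forms as needed, for every $j$ we have

$$\ell_j(y')>0\qquad\text{and}\qquad\ell_j(y')\ge(k+2)\rho_j.\qquad(12)$$

Since $y'\le y$, we have $f(y')=0$.

**The small weights.** For $i\in J$ choose $u_i\in\mathbf Z^k$ with $|u_{ij}|\le n$ and $|w_i^j-\rho_ju_{ij}/n|\le\rho_j/n$. The players exchange $\sum_{i\in J}x_iu_i$ and $\zeta=\sum_{i\in J}y_iu_i$, and so learn $\Delta=\sum_{i\in J}d_iu_i$. Alice announces whether $\Delta$ lies in

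$$\mathcal Z=\Big\{\sum_{i\in J,\ x_i=0}t_iu_i\ :\ 0\le t_i\le1\Big\}.$$

**Case I: $\Delta\notin\mathcal Z$.** Write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. By separation, some $\beta\in\mathbf R^k$ satisfies

$$\beta\cdot\Delta-\sum_{i\in J,\ x_i=0}(\beta\cdot u_i)_+>0.\qquad(13)$$

The hyperplanes $\beta\cdot u_i=0$ and the coordinate hyperplanes cut $\mathbf R^k$ into pointed cones, and the left side of (13) is linear on each. So (13) holds on some extreme ray. By Cramer's rule we may take $\beta$ integral, with entries of magnitude at most $(kn)^k$. Alice sends $\beta$ using $O(k^2\log n)$ bits.

Since $d_i\le1-x_i$, inequality (13) gives

$$\sum_{i\in J}(\beta\cdot u_i)_-\,d_i=\sum_{i\in J}(\beta\cdot u_i)_+\,d_i-\beta\cdot\Delta<0.$$

The players win by Lemma 1 with $O(k\log n)$ further bits.

**Case II: $\Delta\in\mathcal Z$.** A vertex of the polytope of solutions $(t_i)$ has at most $k$ fractional entries. Round these down, and let $S$ be the set of entries equal to $1$. Let $z$ be $x+1_S$ with its bits on $K$ replaced by $\alpha$. Then $z\ge x$, and $\sum_{i\in J}z_iu_i$ is within $kn$ of $\zeta$ in each coordinate.

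We have $f(z)=1\neq f(y')$, so $\ell_j(z)<0$ for some $j$. Alice names this $j$. Consider the public affine function

$$L(a)=w^j_Q\cdot a+w^j_K\cdot\alpha+\rho_j\zeta_j/n-\theta_j .$$

It satisfies $|L(y_Q)-\ell_j(y')|\le\rho_j$ and $|L(x_Q)-\ell_j(z)|\le(k+1)\rho_j$. By (12),

$$L(x_Q)<(k+1)\rho_j\le L(y_Q),$$

and the players win by Lemma 2.

The cost is dominated by the at most $kR$ uses of Lemma 9, and is $O(k^5\log n)$. This proves Theorem 2. ■

### A.1. Proof of Lemma 9.

Put $a_j(z)=\sum_{s\le j}z_{i_s}$ and $\delta_j=a_j(y)-a_j(x)$. The players first compute $\delta_m$. If it is negative they win by Lemma 1, and if it is zero they are done. So assume $\delta_m>0$. It suffices to win or to find $j$ with $\delta_{j-1}=0<\delta_j$.

This resembles the FORK game of [14], with the extra option of winning from a negative difference. We use that option to run a binary search with $O(1)$ bits per round. The rescaling of coefficients is in the spirit of [8].

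A *statistic* is a public integer-valued function of the form $\gamma(c\cdot z)$, where $\gamma$ is nondecreasing and $c$ is a nonnegative integer vector. A *combination* is a constant plus a nonnegative rational combination of statistics. All integers, values and common denominators below are bounded by a fixed polynomial in $n$, as we check after describing the rounds. If a combination is larger at $x$ than at $y$, then two uses of Lemma 1 win the game. This has the following consequence.

$(*)$ *Suppose a combination $W$ has $W(y)-W(x)<10$. If the players know a statistic $g$ with coefficient at least $10$ in $W$ and with $g(y)>g(x)$, then they can win with $O(\log n)$ bits.*

Indeed, deleting the term $g$ leaves a combination that is larger at $x$ than at $y$.

The players maintain a public index $r$, a public number $v$, and a public combination

$$W=\sum_{j=1}^mc_ja_j+\sum_h\kappa_hq_h+\text{constant},\qquad c_j>0,\quad\kappa_h\ge10,$$

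where the $q_h$ are auxiliary statistics. The invariant is

$$W(x)\ge v,\qquad W(y)\le v+9.\qquad(14)$$

Initially $r=m$, $v=0$ and $W=n^{-2}\sum_ja_j$. The potential is $\Phi=\sum_{1\le j<r}1/c_j$, which starts at no more than $n^3$.

**One round.** While $\Phi>1/10$, let $p<r$ be least with $\sum_{j\le p}1/c_j\ge\Phi/2$, and let $P=\sum_{j>p}c_ja_j$. Bob sends $t=\lceil P(y)\rceil\bmod10$. Define a new auxiliary statistic and a new combination by

$$q=\left\lceil\frac{P-t}{10}\right\rceil,\qquad U=W-P+10q+t .$$

The combination $U$ has a term $c_ja_j$ only for $j\le p$. We have $U\ge W$ everywhere, and $U(y)<W(y)+1$ by the choice of $t$. Thus $U(x)\ge v$ and $U(y)<v+10$.

Bob sends the least $s\in\{0,\dots,9\}$ with $U(y)<v+s+1$. Alice says whether $U(x)\ge v+s$.

- **If yes,** replace $W$ by $\frac34W+\frac94U$, and replace $v$ by $\frac34v+\frac94(v+s)$. Since $\frac34\cdot9+\frac94=9$, invariant (14) is preserved. Each $c_j$ is multiplied by $3$ if $j\le p$ and by $\frac34$ if $j>p$. All auxiliary coefficients are still at least $10$. The new potential is at most $(\frac12\cdot\frac13+\frac12\cdot\frac43)\Phi=\frac56\Phi$.
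- **If no,** then $s\ge1$, so $U(y)\ge v+s>U(x)$. Hence $0<U(y)-U(x)<10$. Record $U$ as the *witness*, set $r=p$, and leave $W$ and $v$ unchanged. The new potential is at most $\Phi/2$.

There are $T=O(\log n)$ rounds, each using $O(1)$ bits. All coefficients are multiples of $n^{-2}4^{-T}$ and have magnitude $O(3^T)$, which justifies the polynomial bounds claimed above. At the end, $c_j\ge10$ for all $1\le j<r$.

**Finishing.** The players first find $j\le r$ with $\delta_j>0$. If no witness was recorded, they take $j=m=r$. Otherwise they apply Lemma 1, with their roles exchanged, to the last witness $U$. This yields a statistic in $U$ that is larger at $y$ than at $x$. If it is auxiliary, they win by $(*)$ applied to $U$. If not, it is $a_j$ for some $j\le r$.

They then compute $\delta_{j-1}$. If it is zero, $j$ is the required index. If it is negative, they win by Lemma 1. If it is positive, then $1\le j-1<r$ and so $c_{j-1}\ge10$, and they win by $(*)$ applied to the final $W$. ■
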